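# A dichotomy for the Karhunen–Loève truncation error of constant-coefficient equations with separated sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solutions of the heat and Poisson equations with a separated source $f(x)g(y)$ have rapidly convergent Karhunen–Loève expansions, even when $f$ and $g$ are rough. We determine which equations share this property, among all square linear systems with constant coefficients that are boundedly invertible in $L^2(\mathbb R^d\times\mathbb R^s)$. The factors belong to a Sobolev space of any fixed positive order, or to $L^2$ if the inverse symbol vanishes at infinity. There are only two possibilities. In the first, the determinant of the symbol, restricted to some pair of curves, has a leading part divisible by the transport symbol. For some source, the error with $M$ modes is then bounded below by a negative power of $M$. In the second, the error is $O(\exp(-cM^{1/(2\min(d,s))}))$ for all sources, and this exponent is optimal for some equations. For scalar equations with $s=1$, the space–time case, we read the worst-case rate from the dispersion relation. Finally, for boundedly invertible polynomials in commuting self-adjoint operators with arbitrary spectra, and analogous data, we give a necessary and sufficient condition for the worst-case error to decay faster than every power.

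*Keywords:* Karhunen–Loève decompositions; Proper Orthogonal Decompositions; Separation of variables; Semialgebraic sets

## 1. Introduction

A reduced model built on the Karhunen–Loève (KL) expansion, or Proper Orthogonal Decomposition, is useful when few modes are enough. Sobolev regularity guarantees only an algebraic decay of the truncation error (see [1,2]). Azaïez and Ben Belgacem [2] pointed out that solutions of partial differential equations may do much better, for reasons unrelated to smoothness. For the heat and Poisson equations with a separated source, they obtained fast decay from the low displacement rank of a Gram matrix. This raises the question of which equations behave in this way.

The available answers are sufficient conditions or examples. Sharp estimates for matrices with displacement structure are given in [3]. Exponential and root-exponential bounds are known for Laplace-like and Lyapunov equations [4–6], and upper bounds are known for analytic and Gevrey semigroups [7,8]. All of these rest on a sum of operators that each act on one variable. Weaker bounds hold for more general sums of tensor products [9,10]. In the opposite direction, slow decay has been established for particular transport and wave problems [11,12]. We know of no earlier necessary and sufficient condition.

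Our main result, Theorem 2.3, gives one for all constant-coefficient square systems that are invertible in $L^2$ of the whole space. The data have any fixed positive Sobolev regularity, and none is needed if the inverse symbol vanishes at infinity. In this class, transport is the only obstruction to fast separation, provided one looks for it along curves in frequency space. There is also a gap: an error that decays faster than every power of $M$ for all sources decays at least like $\exp(-cM^{1/(2\min(d,s))})$. Hypoellipticity is neither necessary nor sufficient for this behavior.

Several tools are borrowed. The use of semialgebraic curves follows Hörmander [13], and one of our equivalent conditions extends the Newton polyhedron estimates of [14]. The local expansions resemble those of hierarchical matrices [15]. The adaptation of a partition to the data goes back to Birman and Solomyak [16], and a counting argument is modeled on Erdős and Szekeres [17].

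The paper is organized as follows. Section 2 describes the setting and states the dichotomy, which is proved in Section 3. Section 4 determines the worst-case rates for scalar space–time problems. Section 5 treats arbitrary spectra, and hence separable problems on bounded domains. The algebraic part of the main proof is in the Appendix.

*Notation*—We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For a matrix $G$, $|G|$ is the Frobenius norm and $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$ are the singular values. For $X\subset\mathbb R^d$, we set $X_R=\{\xi\in X:|\xi|\le R\}$. The positive constants $c,C$ may change from line to line. They depend on the equation and on fixed parameters, but not on $M$, $N$ or $R$.

## 2. Karhunen–Loève expansion

Let $P(\xi,\eta)$ be an $n\times n$ matrix of complex polynomials on $\mathbb R^d\times\mathbb R^s$, and put $p=\det P$. With $D=-\mathrm i\nabla$, the problem is: *find $T$ such that*

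$$P(D_x,D_y)\,T=f(x)g(y)\,\mathrm{Id}\qquad\text{in }\mathbb R^d\times\mathbb R^s. \tag{1}$$

The field $T$ is matrix valued, and its columns are the responses to the $n$ directions of loading.

It costs nothing to use a wider setting. Let $A=(A_1,\dots,A_d)$ be self-adjoint operators on a Hilbert space $H$, with commuting spectral measures and joint spectrum $X\subset\mathbb R^d$. Let $B=(B_1,\dots,B_s)$ be such a family on $H'$, with joint spectrum $Y\subset\mathbb R^s$. We consider $T=P(A,B)^{-1}(f\otimes g)$. Problem (1), called the *whole-space case*, corresponds to $A=D_x$, $B=D_y$, $X=\mathbb R^d$ and $Y=\mathbb R^s$.

Fix $\tau\ge0$ and set

$$K(\xi,\eta)=\langle\xi\rangle^{-\tau}\langle\eta\rangle^{-\tau}P(\xi,\eta)^{-1}.$$

**Throughout the paper** we assume that $P$ is invertible on $X\times Y$ and that, for some $\delta>0$,

$$|P(\xi,\eta)^{-1}|\le C,\qquad |K(\xi,\eta)|\le C(1+|\xi|+|\eta|)^{-\delta}\qquad\text{on }X\times Y. \tag{H}$$

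The first bound says that $P(A,B)$ has a bounded inverse. It implies $|p|\ge c_0>0$ on $X\times Y$. The second bound follows from the first when $\tau>0$. For $\tau=0$ in the whole space, it holds whenever $P^{-1}\to0$ at infinity, because a semialgebraic function that tends to zero does so at a power rate [13, Appendix A.2].

The data are such that $a=\langle A\rangle^\tau f\in H$ and $b=\langle B\rangle^\tau g\in H'$. In the whole space this means $f,g\in H^\tau$. Then $T=K(A,B)(a\otimes b)$ has a KL-expansion

$$T=\sum_{m\ge1}\sigma_m\,\varphi_m\otimes w_m,\qquad \varphi_m\in\mathbb C^{n\times n}\otimes H,\quad w_m\in H'.$$

The sum $T_M$ of its first $M$ terms is a best approximation of $T$ by a sum of $M$ products. The worst-case truncation error is

$$E_M=\sup\{\|T-T_M\|:\ \|a\|\le1,\ \|b\|\le1\}.$$

Two properties of $p$ govern its decay.

**Definition 2.1.** In the whole-space case, let the components of $\xi(\rho)$ and $\eta(\omega)$ be real Laurent polynomials in one variable. The *leading form* of the Laurent polynomial $p(\xi(\rho),\eta(\omega))$ is its nonzero homogeneous part of highest total degree. We call $p$ *resonant* if, for some such pair of curves, the leading form is divisible by $\rho-\omega$.

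The factor $\rho-\omega$ is the symbol of the transport operator $D_x-D_y$. The definition is symmetric in the two variables.

**Definition 2.2.** We call $p$ *cancellation-free* on $X\times Y$ if $X$ is a finite union of Borel sets $X'$, for each of which there are finitely many polynomials $u_j,v_j$ and a constant $c_1>0$ such that

$$p(\xi,\eta)=\sum_j u_j(\xi)v_j(\eta),\qquad |p(\xi,\eta)|\ge c_1\sum_j|u_j(\xi)|\,|v_j(\eta)|\qquad\text{on }X'\times Y. \tag{2}$$

**Theorem 2.3.** *In the whole-space case, under* (H), *the following statements are equivalent.*

1. *For all $f,g\in H^\tau$ and all $\gamma>0$, $\|T-T_M\|=O(M^{-\gamma})$.*
2. *$E_M\le C\exp\big(-cM^{1/(2\min(d,s))}\big)$ for all $M\ge1$.*
3. *The polynomial $p=\det P$ is not resonant.*
4. *The polynomial $p$ is cancellation-free.*

*If they fail, there are real functions $f,g\in H^\tau$ and constants $c,\gamma>0$ such that*

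$$\|T-T_M\|\ge cM^{-\gamma},\qquad\forall M\ge1. \tag{3}$$

**Remark 2.1.** Statements 3 and 4 do not involve $\tau$. Thus no finite amount of smoothness removes a resonance, and any positive amount is enough when there is none.

**Remark 2.2.** If $p$ is elliptic and has no real zero, its expansion into monomials satisfies (2). This covers anisotropic elasticity with a positive zeroth-order term.

For a less immediate comparison, let $\lambda=1+\mathrm i\eta$ be the symbol of the time derivative after weighting by $e^{-t}$. The thermoelastic plate has

$$p=(\lambda^2+|\xi|^4)(\lambda+|\xi|^2)+\lambda|\xi|^4.$$

The roots of $z^3+z^2+2z+1$ have negative real parts, so $|p|\ge c(|\lambda|+|\xi|^2)^3$ and $p$ is cancellation-free. The thermoelastic rod has $p=(\lambda^2+\xi^2)(\lambda+\xi^2)+\lambda\xi^2$. Along $\xi=\rho$, $\eta=\omega$ its leading form is $\rho^2(\rho^2-\omega^2)$, so it is resonant.

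## 3. Truncation error

### 3.1. Upper bounds

Let $R\ge2$. A *cell* is a Borel subset of $X_R$ any two points $\xi,\xi'$ of which satisfy

$$|p(\xi,\eta)-p(\xi',\eta)|\le\tfrac12|p(\xi',\eta)|,\qquad\forall\eta\in Y_R. \tag{4}$$

Let $\mathcal N(R)$ be the least number of cells in a partition of $X_R$.

**Lemma 3.1.** *If $M\ge C\mathcal N(R)(\log R)^d$, then $E_M\le CR^{-\delta}$. The same holds with the roles of the two variables exchanged.*

**Proof.** Put $\widetilde K=0$ outside $X_R\times Y_R$. In each cell choose a point $\xi_0$. For $\xi$ in that cell and $\eta\in Y_R$, put

$$\widetilde K(\xi,\eta)=K(\xi,\eta)\Big[1-\Big(1-\frac{p(\xi,\eta)}{p(\xi_0,\eta)}\Big)^L\Big],\qquad L=\lceil\delta\log_2R\rceil.$$

By (H) and (4), $|K-\widetilde K|\le CR^{-\delta}$ on $X\times Y$.

The bracket is divisible by $p(\xi,\eta)$, and $pP^{-1}$ is a polynomial. On each cell, $\langle\xi\rangle^\tau\widetilde K$ is therefore a polynomial in $\xi$ of degree at most $CL$, with coefficients depending on $\eta$. Hence $\widetilde K(A,B)(a\otimes b)$ is a sum of at most $C\mathcal N(R)L^d$ products. The optimality of $T_M$ gives the result. The argument is unchanged when the variables are exchanged. ■

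**Proposition 3.2.** *If $p$ is cancellation-free on $X\times Y$, then*

$$\mathcal N(R)\le C(\log R)^d,\qquad E_M\le C\exp(-cM^{1/(2d)}).$$

**Proof.** It suffices to partition $X'_R$ for one of the sets $X'$ in (2). Let $r$ be the number of terms in (2), and choose $\kappa$ so that $|u_j|,|v_j|\le R^\kappa$ on the balls of radius $R\ge2$. Set $\theta=c_0R^{-\kappa}/(8r)$.

Draw in $\mathbb C$ a fixed number of equally spaced lines through the origin. Draw also $O(\log R)$ circles about the origin, with radii in geometric progression from $\theta$ to beyond $R^\kappa$. Take the angle small enough and the ratio close enough to one, in terms of $c_1$ only. Then two numbers $z,z'$ of modulus at most $R^\kappa$ that have the same position relative to every line and circle satisfy

$$|z-z'|\le\tfrac14c_1|z'|+2\theta.$$

Group the points $\xi\in X'_R$ according to the positions of $u_1(\xi),\dots,u_r(\xi)$. For $\xi,\xi'$ in one group and $\eta\in Y_R$,

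$$|p(\xi,\eta)-p(\xi',\eta)|\le\tfrac14c_1\sum_j|u_j(\xi')||v_j(\eta)|+\tfrac14c_0\le\tfrac12|p(\xi',\eta)|.$$

So the groups are cells. They are determined by the signs of $O(\log R)$ real polynomials in $\xi$ of bounded degree. A family of $N$ polynomials of bounded degree on $\mathbb R^d$ realizes $O(N^d)$ sign vectors in $\{-,0,+\}^N$ (see [18]). This bounds $\mathcal N(R)$. Lemma 3.1 with $\log R=cM^{1/(2d)}$ gives the second estimate. ■

### 3.2. Lower bounds

The next lemma extracts finite matrices from the solution.

**Lemma 3.3.** (i) *Let $\xi_1,\dots,\xi_N\in X$ be distinct, let $\|b\|\le1$, and let $\Lambda:H'\to\mathbb C^{N'}$ be bounded and linear. For each entry $K_*$ of $K$, the matrix with rows $\Lambda(K_*(\xi_j,B)b)$ is within Frobenius distance $\sqrt N\,\|\Lambda\|\,E_M$ of a matrix of rank at most $M$.*

(ii) *For $R\ge2$ and any $\xi_1,\dots,\xi_N\in X_R$, $\eta_1,\dots,\eta_N\in Y_R$, the matrix $G=(1/p(\xi_j,\eta_k))_{j,k}$ satisfies*

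$$\sigma_{n!M^n+1}(G)\le CN^2R^{2\tau}E_M.$$

**Proof.** (i) Choose unit vectors $\chi_j\in H$ whose spectral supports lie in small disjoint balls about the $\xi_j$. Take $a=N^{-1/2}\sum_j\chi_j$. To the chosen entry of $T$, apply the scalar products with the $\chi_j$ in the first factor and $\Lambda$ in the second. The resulting matrix is within $\|\Lambda\|E_M$ of the one obtained from $T_M$, which has rank at most $M$.

The map $\xi\mapsto K_*(\xi,B)b$ is continuous on $X$ by dominated convergence. As the balls shrink, the $j$th row therefore tends to $N^{-1/2}\Lambda(K_*(\xi_j,B)b)$. This proves (i).

(ii) First discard repeated points. Construct $b$ in the same way from unit vectors localized near the $\eta_k$, and let $\Lambda$ take the scalar products with these vectors. In the limit, $(K_*(\xi_j,\eta_k))$ is within $NE_M$ of a matrix of rank at most $M$.

Remove the Sobolev weights and restore repeated rows and columns. Each sampled entry of $P^{-1}$ is then approximated, entry by entry, within $\epsilon=N\langle R\rangle^{2\tau}E_M$ by a matrix of rank at most $M$.

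Now $1/p=\det(P^{-1})$ is a signed sum of $n!$ products of $n$ bounded entries. Rank is submultiplicative under entrywise products. If $\epsilon\le1$, it follows that $G$ is entrywise within $C\epsilon$ of a matrix of rank at most $n!M^n$. If $\epsilon>1$, the zero matrix has this property. Passing to the operator norm costs a factor $N$. ■

**Proposition 3.4.** *In the whole-space case, if $p$ is resonant, then* (3) *holds for some real $f,g\in H^\tau$.*

**Proof.** Take curves as in Definition 2.1. Let $F$ be the leading form, $m$ its degree, and $\mu\ge1$ the multiplicity of its factor $\rho-\omega$. There is $t_0>0$ such that, uniformly for $t,t'\in[1,1+t_0]$,

$$p(\xi(t\rho),\eta(t'\rho))=\rho^mF(t,t')+O(\rho^{m-1}),\qquad |F(t,t')|\ge c|t-t'|^\mu.$$

For large $N$, put $\rho=N^{\mu+2}$ and $t_j=1+jt_0/N$, $1\le j\le N$. The points $\xi_j=\xi(t_j\rho)$ and $\eta_j=\eta(t_j\rho)$ have norm at most $N^C$. Since $F(t,t)=0$,

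$$|p(\xi_j,\eta_j)|\le C\rho^{m-1},\qquad |p(\xi_j,\eta_k)|\ge cN^2\rho^{m-1}\quad(j\ne k).$$

The diagonal entries of $G=(1/p(\xi_j,\eta_k))$ thus have modulus at least $c\rho^{1-m}$, while its off-diagonal part has norm at most $C\rho^{1-m}/N$. Hence $\sigma_N(G)\ge N^{-C}$. Lemma 3.3(ii) with $N=n!M^n+1$ gives $E_M\ge cM^{-C}$ for large $M$, and then for all $M$ by monotonicity.

It remains to find a single source. In Fourier variables, $T$ is the function $a(\xi)K(\xi,\eta)b(\eta)$. Multiplying $a$ or $b$ by a function of modulus at most one cannot increase its truncation errors. For $\ell\ge0$, choose $a_\ell,b_\ell$ of norm at most one whose error at the cut-off $2^\ell$ is at least $E_{2^\ell}/2$. Set

$$a(\xi)=\sum_{\ell\ge0}2^{-\ell}\big(|a_\ell(\xi)|+|a_\ell(-\xi)|\big),$$

and define $b$ likewise. These functions are real, even and square integrable, so $f$ and $g$ are real and belong to $H^\tau$. For $M\le2^\ell<2M$, we get $\|T-T_M\|\ge4^{-\ell}E_{2^\ell}/2$, which is (3). ■

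**Proof of Theorem 2.3.** Proposition A.2 shows that 3 implies 4. Proposition 3.2 shows that 4 implies 1. Proposition 3.4 shows that 1 implies 3, and also gives (3).

Statement 3 is symmetric in the two variables. We may therefore apply Propositions A.2 and 3.2 to the variable of smaller dimension, and obtain 2. Finally, 2 implies 1. ■

## 4. Transient equations

Consider the whole-space case with $n=s=1$, and think of $y$ as time. The complex frequencies of the equation form the semialgebraic set

$$\Sigma=\{z\in\mathbb C:\ p(\xi,z)=0\text{ for some }\xi\in\mathbb R^d\}\subset\mathbb C\setminus\mathbb R.$$

We call $\Sigma$ *nontangential* if there is a finite nonempty set $Z\subset\mathbb R$ such that

$$\operatorname{dist}(z,Z)\le C|\operatorname{Im}z|,\qquad\forall z\in\Sigma. \tag{5}$$

Otherwise we call it *tangential*.

To each dyadic interval $I$ attach the box $\{z:\operatorname{Re}z\in I,\ |I|\le|\operatorname{Im}z|<2|I|\}$. Let $W(\epsilon)$ be the number of boxes containing a root $z$ of some $p(\xi,\cdot)$ with

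$$|K(\xi,\operatorname{Re}z)|\ge\epsilon,\qquad|\operatorname{Im}z|\le\langle\operatorname{Re}z\rangle. \tag{6}$$

Below, $\Theta(u)$ denotes a quantity between $cu$ and $Cu$ for large $M$.

**Theorem 4.1.** *In the whole-space case with $n=s=1$, under* (H), *exactly one of the following occurs.*

(a) *$\Sigma$ is finite. Then $E_M=0$ for large $M$.*

(b) *$\Sigma$ is infinite and relatively compact in $\mathbb C\setminus\mathbb R$. Then $E_M=e^{-\Theta(M)}$.*

(c) *$\Sigma$ is nontangential but not relatively compact in $\mathbb C\setminus\mathbb R$. Then $E_M=e^{-\Theta(\sqrt M)}$.*

(d) *$\Sigma$ is tangential. Then $h=\limsup_{\epsilon\to0}\log W(\epsilon)/\log(1/\epsilon)$ is positive and finite, and*

$$\sup\{\gamma:\ E_M=O(M^{-\gamma})\}=\frac12+\frac1h.$$

*In particular, $p$ is resonant if and only if $\Sigma$ is tangential.*

We use repeatedly the following consequence of $|p|\ge c_0$ and the polynomial growth of $\partial_zp$. If $R\ge2$ and $|\xi|\le R$, every root $z$ of $p(\xi,\cdot)$ satisfies

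$$\operatorname{dist}(z,[-R,R])\ge R^{-C}. \tag{7}$$

### 4.1. Nontangential frequencies

**Lemma 4.2.** *Let $R\ge2$. For $1\le j\le N$, let $z_j$ be a root of $p_j=p(\xi_j,\cdot)$ with $\operatorname{Im}z_j>0$ and $|\xi_j|,|z_j|\le R$. Put $Q_j(z)=\prod_w(z-w)/(z-\bar w)$, where $w$ runs over the roots of $p_j$ in the upper half-plane, with multiplicities. If*

$$\prod_{k\ne j}|Q_k(z_j)|\ge\beta>0$$

*for at least $M+1$ indices $j$, then $E_M\ge\beta N^{-1}R^{-C}$.*

**Proof.** The polynomial $\widetilde p_j=p_j/Q_j$ has no zero in the closed upper half-plane. It has the same modulus as $p_j$ on $\mathbb R$, so $|\widetilde p_j(z_j)|\le R^C$. Fix an integer $\ell\ge\tau+2$ and put

$$\psi_k(\eta)=\frac{Q_1(\eta)\cdots Q_N(\eta)}{(\eta-z_k)(\eta+\mathrm i)^\ell}.$$

The residue theorem gives

$$\int_{\mathbb R}\frac{\psi_k}{p_j}\,d\eta=2\pi\mathrm i\,\frac{\prod_{l\ne j}Q_l(z_k)}{\widetilde p_j(z_k)(z_k+\mathrm i)^\ell}.$$

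This vanishes for $j\ne k$. On the diagonal, its modulus is at least $\beta R^{-C}$ for $M+1$ indices, and the corresponding $\xi_j$ are distinct.

Apply Lemma 3.3(i) to these indices, with $b=\pi^{-1/2}\langle\eta\rangle^{-1}$ and $\Lambda\phi=(\int\phi\,\langle\eta\rangle^{\tau+1}\psi_k\,d\eta)_k$. By (7), $\|\Lambda\|\le\sqrt N R^C$. The matrix is diagonal of order $M+1$, with entries of modulus at least $\beta R^{-C}$, and the bound follows. ■

**Proof of Theorem 4.1(a)–(c).** *Upper bounds.* In case (a), partial fractions place all the functions $1/p(\xi,\cdot)$ in one finite-dimensional space.

In case (b), let $z$ stay at a fixed distance from $\Sigma$. Every root $w$ then satisfies $|z-w|\ge c|w|$, so $|p(\xi,z)|\ge c|p(\xi,0)|\ge c$. The functions $1/p(\xi,\cdot)$ are thus holomorphic and uniformly bounded near $\mathbb R\cup\{\infty\}$. Their Laurent series in $(\eta-\mathrm i)/(\eta+\mathrm i)$ converge geometrically, uniformly in $\xi$. Hence $E_M\le Ce^{-cM}$.

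In case (c), inequality (5) gives $|\eta-z|\ge c\operatorname{dist}(\eta,Z)$ for $\eta\in\mathbb R$ and $z\in\Sigma$. Divide $[-R,R]$ into $O(\log R)$ intervals $I$, each satisfying $|I|\le c\operatorname{dist}(I,Z)$ or $|I|\le R^{-C}$. For small $c$ and large $C$, these are cells in the variable $\eta$. For the first kind this follows by factoring $p(\xi,\cdot)$, and for the second from $|p|\ge c_0$. Lemma 3.1 yields $E_M\le Ce^{-c\sqrt M}$.

*Lower bounds.* We select by Lemma A.1 a curve $(\xi(\rho),z(\rho))$ on which $p=0$, and draw $\rho$ at random. Conjugating the coefficients of $p$ leaves $E_M$ unchanged, so we may assume $\operatorname{Im}z(\rho)>0$. Let $N=2M+2$ be large.

In case (b), take a nonconstant curve tending to an accumulation point of $\Sigma$. Draw $\rho$ uniformly from a compact interval on which $|z(\rho)-z(\rho')|\ge c|\rho-\rho'|$. With $L=1$, we have

$$\mathbb E\log\Big|\frac{z(\rho)-\bar w}{z(\rho)-w}\Big|\le\frac CL,\qquad\forall w\in\Sigma,\ \operatorname{Im}w>0. \tag{8}$$

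In case (c), by (5), $|\operatorname{Im}z|$ cannot stay between two positive constants on $\Sigma$. We can therefore choose the curve with $\operatorname{Im}z(\rho)\sim c\rho^k$, $k\ne0$. Put $L=\sqrt N$ and draw $\log\rho$ uniformly from $[L,2L]$. We have

$$\Big|\frac{z-\bar w}{z-w}\Big|\le\coth\frac{|\log\operatorname{Im}z-\log\operatorname{Im}w|}{2}.$$

The function $\log\coth(|t|/2)$ is integrable on $\mathbb R$, and the derivative of $\log\operatorname{Im}z$ with respect to $\log\rho$ tends to $k$. So (8) holds again.

In both cases, take $N$ independent draws $(\xi_j,z_j)$. By (8), each of the nonnegative numbers $-\sum_{k\ne j}\log|Q_k(z_j)|$ has expectation at most $CN/L$. For some outcome, at least half of them are at most $2CN/L$. Lemma 4.2, with $R=e^{CL}$, gives

$$E_M\ge N^{-1}\exp(-CL-CN/L).$$

This is the required bound in each case. ■

**Corollary 4.3.** *For all $d,s\ge1$ and $\tau\ge0$, there is a scalar nonresonant polynomial satisfying* (H) *in the whole space such that $E_M\ge c\exp(-CM^{1/(2\min(d,s))})$.*

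**Proof.** The polynomial $1+\xi^2+\eta^2$ on $\mathbb R\times\mathbb R$ belongs to case (c). There is thus an integer $C_1$ with $E_{C_1m}\le E_m/4$ for large $m$. Unit data with $\|T-T_m\|\ge E_m/2$ satisfy $C_1m\,\sigma_{m+1}^2\ge3E_m^2/16$, so $\sigma_{m+1}\ge e^{-C\sqrt m}$.

Assume by symmetry that $s\le d$, and take

$$P=\Big(1+\sum_{j>s}\xi_j^2\Big)\prod_{j\le s}(1+\xi_j^2+\eta_j^2).$$

This polynomial satisfies (H) and is a sum of nonnegative products, hence cancellation-free. Use the tensor product of $s$ copies of the preceding data with a fixed function of the remaining variables. Singular values multiply, so $E_{m^s}\ge ce^{-C\sqrt m}$. ■

### 4.2. Tangential frequencies

**Proof of Theorem 4.1(d).** *Step 1: $0<h<\infty$.* For small $\epsilon$, conditions (H), (6) and (7) give $|\xi|+|z|\le\epsilon^{-C}$ and $|\operatorname{Im}z|\ge\epsilon^C$. Hence $h<\infty$, and the boxes counted by $W(\epsilon)$ have $O(\log(1/\epsilon))$ different widths.

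We claim that there is a curve $(\xi(\rho),z(\rho))$ of roots with

$$z(\rho)=z_0+c_2\rho^k+O(\rho^{k-1}),\qquad z_0\in\mathbb R,\quad c_2\in\mathbb R\setminus\{0\},\quad k\ne0. \tag{9}$$

The semialgebraic set $\overline\Sigma\cap\mathbb R$ is finite or contains an interval $[z_0,z_0+c_2]$. In the latter case, apply Lemma A.1 to roots within $\rho^{-2}$ of $z_0+c_2/\rho$.

In the former case, (5) fails for $Z=(\overline\Sigma\cap\mathbb R)\cup\{0\}$. Lemma A.1 then gives a curve with $\rho|\operatorname{Im}z|\le\operatorname{dist}(z,Z)$. If $z(\rho)$ is bounded, it tends to a point $z_0\in Z$. If it is not, take $z_0=0$. Either way $\rho|\operatorname{Im}z|\le|z-z_0|$, which gives (9).

As the parameter runs through $[\rho,2\rho]$, the curve (9) crosses at least $c\rho$ boxes. It satisfies (6) with $\epsilon=\rho^{-C}$. Thus $h>0$.

*Step 2: upper bound.* Fix $h'>h$ and data with $\|a\|,\|b\|\le1$. Put $d\nu=|b|^2d\eta$ and $\epsilon=N^{-1/h'}$, with $N$ large. Choose a power of two $R\le N^C$ such that $|K|\le\epsilon N^{-1/2}$ when $|\xi|\ge R$ or $|\eta|\ge R$.

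For $|\xi|\le R$, call a dyadic interval $I\subset[-R,R)$ *admissible* if the point $\mathrm i$ and all roots of $p(\xi,\cdot)$ are at distance at least $|I|$ from $I$. By (7), the maximal admissible intervals partition $[-R,R)$ and have length at least $R^{-C}$. Each is within $3|I|$ of $\mathrm i$ or of a root, so there are $O(\log N)$ of them.

On each such interval, $|K(\xi,\cdot)|$ varies by at most a constant factor. Moreover $1/p(\xi,\cdot)$ is holomorphic and bounded by $C$ on the concentric disk of radius $3|I|/4$. Its Taylor polynomial of degree $C\log N$ therefore approximates it on $I$ within $\epsilon N^{-1/2}$.

We count the intervals that are maximal admissible for some $\xi$ with $\sup_I|K(\xi,\cdot)|\ge\epsilon$. Only $O(\log N)$ dyadic intervals in $[-R,R)$ satisfy $\operatorname{dist}(I,\mathrm i)\le10|I|$. For any other interval being counted, there are a root $z$ and a point $\eta\in I$ with

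$$|z-\eta|\le3|I|\le0.3\langle\eta\rangle.$$

Then $\langle\operatorname{Re}z\rangle$ is comparable to $\langle\eta\rangle$ and exceeds $|\operatorname{Im}z|$. Also $|\operatorname{Re}z-w|\le4|\eta-w|$ for every root $w$. So $z$ satisfies (6) with $c\epsilon$ in place of $\epsilon$. Its box has width at most $3|I|$, and one box accounts for $O(1)$ intervals of each length. The count is at most $C(1+W(c\epsilon))\log N\le CN\log N$.

Add to this family all dyadic intervals with $R^{-C}\le|I|\le R$ and $\nu(I)\ge1/N$. There are $O(N\log N)$ of these too. Let $\mathcal V$ be spanned by the functions $\langle\eta\rangle^{-\tau}\eta^j\mathbf 1_I$, for $I$ in the family and $j\le C\log N$. Its dimension is at most $CN\log^2N$.

For each $\xi$, the maximal admissible intervals outside the family have $\nu(I)<1/N$, and $|K(\xi,\cdot)|<\epsilon$ on them. Hence

$$\operatorname{dist}_{L^2(\nu)}(K(\xi,\cdot),\mathcal V)^2\le C\epsilon^2N^{-1}\log N,\qquad\forall\xi\in\mathbb R^d.$$

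Integration against $|a|^2d\xi$ shows that $E_M=O(M^{-\gamma})$ for every $\gamma<\frac12+\frac1{h'}$.

*Step 3: distance to polynomials.* Let $q$ be a polynomial of degree at most $\deg p$, with no real zero and with a zero $\zeta$ satisfying $|\zeta|\le2$. For every polynomial $\pi$ of degree less than $\ell$, we claim that

$$\max_{[-1,1]}|1/q-\pi|\ge c_\ell\max_{[-1,1]}|1/q|, \tag{10}$$

with $c_\ell>0$ independent of $q$. Normalize the maximum on the right to one, and suppose that the left side is $t\le1/8$. Markov's inequality gives a subinterval, of length bounded below in terms of $\ell$, on which $|\pi|\ge1/2$. There $|q|\le3$, so $|1-q\pi|\le3t$. Since $1-q\pi$ has bounded degree, $1=|1-q(\zeta)\pi(\zeta)|\le C_\ell t$. This proves (10).

*Step 4: lower bound.* Fix $0<h'<h$ and $\theta>0$ with $h'+2\theta<h$. For arbitrarily small $\epsilon$ we have $W(\epsilon)\ge\epsilon^{-h'-2\theta}$. By Step 1, we can select $\lceil\epsilon^{-h'}\rceil$ pairs $(\xi_j,z_j)$ satisfying (6), whose boxes have a common width $y$ and whose real parts $x_j=\operatorname{Re}z_j$ are more than $4\epsilon^{-\theta}y$ apart.

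Join $j$ to $k\ne j$ if $p(\xi_j,\cdot)$ has a root within $2\epsilon^{-\theta}y$ of $x_k$. Each $j$ creates at most $\deg p$ edges, so the graph has an independent set containing a fixed proportion of the indices. Retain these indices. Their number $N$ is comparable to $\epsilon^{-h'}$.

Fix $\ell$ with $\theta\ell>1+h'$. By (10) and duality, there is a function $\psi_j$ of $L^1$-norm one, supported in $[x_j-y,x_j+y]$, that annihilates polynomials of degree less than $\ell$ and satisfies

$$\Big|\int\frac{\psi_j(\eta)}{p(\xi_j,\eta)}\,d\eta\Big|\ge\frac{c}{|p(\xi_j,x_j)|}.$$

Put $\phi_k=\langle\eta\rangle^\tau\langle x_k\rangle^{-\tau}\psi_k$. Since $y\le\langle x_k\rangle$, we have $\|\phi_k\|_{L^1}\le2^\tau$. The matrix $G_{jk}=\int K(\xi_j,\eta)\phi_k(\eta)\,d\eta$ has diagonal entries of modulus at least $c\epsilon$.

For $j\ne k$, the function $1/p(\xi_j,\cdot)$ is holomorphic and bounded by $C$ within distance $\epsilon^{-\theta}y$ of $x_k$. Taylor's formula gives $|G_{jk}|\le C\epsilon^{\theta\ell}$. Hence $\sigma_N(G)\ge c\epsilon$.

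Apply Lemma 3.3(i) with

$$b=(2^\tau N)^{-1/2}\sum_k|\phi_k|^{1/2},\qquad\Lambda u=\Big(\int_{\phi_k\ne0}u\,\phi_k|\phi_k|^{-1/2}\,d\eta\Big)_k.$$

The supports are disjoint, so $\|b\|\le1$ and $\|\Lambda\|\le2^{\tau/2}$. The matrix in that lemma is $(2^\tau N)^{-1/2}G$. For $M=\lfloor N/2\rfloor$ we obtain

$$E_M\ge c\epsilon N^{-1/2}\ge cM^{-1/2-1/h'}.$$

This holds for infinitely many $M$. Letting $h'$ tend to $h$ in Steps 2 and 4 proves (d). The last assertion of the theorem follows from Theorem 2.3. ■

### 4.3. Examples

With $\lambda=1+\mathrm i\eta$, the following symbols satisfy the first bound in (H).

| Equation | Symbol $p$ | Case |
|---|---|---|
| Pseudo-parabolic | $(1+\lvert\xi\rvert^2)\lambda+\lvert\xi\rvert^2$ | (b) |
| Convection–diffusion | $\lambda+\lvert\xi\rvert^2+\mathrm iv\cdot\xi$ | (c) |
| Kelvin–Voigt | $\lambda^2+\lvert\xi\rvert^2\lambda+\lvert\xi\rvert^2$ | (c) |
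| Wave | $\lambda^2+\lvert\xi\rvert^2$ | (d) |
| Linear KdV–Burgers, $d=1$ | $\lambda+\xi^2-\mathrm i\xi^3$ | (d) |

For the last equation, the roots are $z=\xi^3+\mathrm i(1+\xi^2)$. With $\tau=0$, the number $W(\epsilon)$ is of order $\epsilon^{-1/2}$, so the critical exponent is $5/2$. This equation is hypoelliptic and yet resonant. The Kelvin–Voigt equation is nonresonant and yet not hypoelliptic.

## 5. Bounded domains and arbitrary spectra

On a bounded domain the spectrum is discrete, and curves are no longer available. The number of cells still decides the question.

**Theorem 5.1.** *For arbitrary joint spectra $X$ and $Y$, under* (H), *$E_M$ decays faster than every power of $M$ if and only if $\log\mathcal N(R)=o(\log R)$ as $R\to\infty$.*

**Proof.** Sufficiency follows from Lemma 3.1 with $R=M^{\gamma/\delta}$.

For necessity, assume that $E_M$ decays faster than every power. Write $p$ as a sum of $r$ products. Choose $\kappa$ so that $|p|$ and all ratios of two values of $|p|$ are at most $R^\kappa$ on $X_R\times Y_R$. Fix $\epsilon>0$, let $R$ be large, and put $\Gamma=R^\epsilon$.

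A finite sequence $(\xi_j,\eta_j)$ in $X_R\times Y_R$ is *ascending* if $|p(\xi_k,\eta_k)|\ge\Gamma|p(\xi_j,\eta_k)|$ for all $j<k$. It is *descending* if $|p(\xi_j,\eta_k)|\ge\Gamma|p(\xi_k,\eta_k)|$ for all $j<k$.

*Step 1: such sequences are short.* To a sequence of length $N$ attach the matrix $G_{jk}=p(\xi_j,\eta_k)/p(\xi_k,\eta_k)$ in the ascending case, and its entrywise reciprocal in the descending case. This matrix is within $N/\Gamma$ of a triangular matrix with determinant one and norm at most $NR^\kappa$. The singular values of the latter have product one. Therefore

$$\sigma_{m+1}(G)\ge(NR^\kappa)^{-m/(N-m)}-NR^{-\epsilon},\qquad0\le m<N. \tag{11}$$

In the ascending case, $G$ has rank at most $r$. Fix an integer $N_0>r$ with $\kappa r/(N_0-r)<\epsilon$. For large $R$, (11) excludes ascending sequences of length $N_0$.

In the descending case, take $N=N_1=\lceil R^{\epsilon/(2N_0)}\rceil$, $M=\lfloor N_1^{1/(2n)}\rfloor$ and $m=n!M^n$. The right side of (11) tends to one. By Lemma 3.3(ii), the left side is at most $CR^{\kappa+2\tau}N_1^2E_M$, which tends to zero. So there is no descending sequence of length $N_1$.

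*Step 2: a coarse partition.* Call a set *balanced* if $|p(\xi,\eta)|\le\Gamma^2|p(\xi',\eta)|$ for any two of its points and all $\eta\in Y_R$. Let $X'\subset X_R$ be a nonempty Borel set. Suppose that the descending and ascending sequences with $\xi_j\in X'$ have lengths at most $k$ and $l$, respectively. We show by induction on $k+l$ that $X'$ splits into at most $k^l$ balanced Borel sets.

If $X'$ is balanced, there is nothing to prove. Otherwise there are $\xi^\pm\in X'$ and $\eta\in Y_R$ with $|p(\xi^+,\eta)|>\Gamma^2|p(\xi^-,\eta)|$. Put

$$X^+=\{\xi\in X':|p(\xi,\eta)|>\Gamma|p(\xi^-,\eta)|\},\qquad X^-=X'\setminus X^+.$$

Both sets are nonempty. Every descending sequence in $X^+$ can be extended by $(\xi^-,\eta)$, and every ascending sequence in $X^-$ by $(\xi^+,\eta)$. Hence $k,l\ge2$, and induction gives at most $(k-1)^l+k^{l-1}\le k^l$ sets.

By Step 1, $X_R$ thus splits into at most $N_1^{N_0}\le CR^\epsilon$ balanced sets.

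*Step 3: refinement into cells.* Fix a point $\xi_0$ in a balanced set. For $\xi$ in that set, the functions $p(\xi,\cdot)/p(\xi_0,\cdot)$ have modulus between $\Gamma^{-2}$ and $\Gamma^2$ on $Y_R$. They lie in a complex space of dimension at most $r$, which we equip with the uniform norm on $Y_R$.

By comparison of volumes, the ball of radius $\Gamma^2$ in this space splits into at most $(C\Gamma^4)^{2r}$ Borel sets of diameter at most $\Gamma^{-2}/2$. Their preimages satisfy (4). Hence $\mathcal N(R)\le CR^{(8r+1)\epsilon}$, and $\epsilon$ is arbitrary. ■

**Remark 5.1.** The heat equation with separated source in [2] corresponds to $p=\xi+\mathrm i\eta$. Here $A$ is the diffusion operator on the bounded domain, $B=D_t$, and the source is extended by zero in time. The Poisson equation corresponds to $p=\xi+\eta$ with positive definite $A$ and $B$. Both symbols are cancellation-free and satisfy (H) with $\tau=0$. Proposition 3.2 thus recovers the known rate $e^{-c\sqrt M}$, with no restriction on the number of Fourier modes of the data.

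**Remark 5.2.** The gap in Theorem 2.3 does not persist for arbitrary spectra. Take $p=1+\mathrm i(\eta-\xi)$, $\tau>0$, $Y=\mathbb R$ and $X=\{r_m\}_{m\ge1}$ with $r_m=\exp(\log^2m)$. Retaining $M$ eigenvalues gives $E_M\le r_{M+1}^{-\tau}$. For large $m_0$, the matrix $(1/p(r_j,r_k))_{j,k\ge m_0}$ is within $1/2$ of the identity in Frobenius norm. Lemma 3.3(ii) then shows that $E_M=\exp(-\Theta(\log^2M))$.

## 6. Conclusion

Under (H), the fast KL-convergence observed for the heat and Poisson equations holds for a constant-coefficient system in the whole space exactly when its determinant is nonresonant. Convergence faster than every power then improves to a stretched exponential. For scalar space–time equations, the complex frequencies determine the worst-case rate. For arbitrary spectra, a covering number replaces the algebraic criterion. We have not determined the exact exponent of each individual equation when $\min(d,s)\ge2$ or $n\ge2$. Operators whose factors in one variable do not commute also remain outside the analysis.

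## Appendix. Resonance and cancellation

We use the following standard consequence of the Tarski–Seidenberg theorem and Puiseux expansions (see [13, Appendix A.2]).

**Lemma A.1.** *Let $\mathcal S\subset[1,\infty)\times\mathbb R^k$ be semialgebraic, with a nonempty fiber over every $\rho\ge1$. There are an integer $q\ge1$ and a map $\zeta(\rho)$ such that $(\rho^q,\zeta(\rho))\in\mathcal S$ for large $\rho$. The components of $\zeta$ are real Laurent series $\sum_{j\le j_0}c_j\rho^j$, convergent for large $\rho$.*

**Proposition A.2.** *In the whole-space case, a nonresonant polynomial $p$ is cancellation-free.*

**Proof.** Let $\mathcal U$ be the space of complex polynomials in $\xi$ of degree at most $\deg p$, and let $r=\dim\mathcal U$. Each ordered basis $\mathbf u=(u_1,\dots,u_r)$ determines polynomials $v_j(\eta)$ with $p=\sum_ju_jv_j$. For $\epsilon>0$, set

$$X(\mathbf u,\epsilon)=\{\xi\in\mathbb R^d:\ |u_{j+1}(\xi)|\le\epsilon|u_j(\xi)|,\ 1\le j<r\}.$$

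*Step 1.* For every basis $\mathbf u$, there is $\epsilon_{\mathbf u}>0$ such that

$$|p|\ge\epsilon_{\mathbf u}\sum_j|u_j||v_j|\qquad\text{on }X(\mathbf u,\epsilon_{\mathbf u})\times\mathbb R^s. \tag{12}$$

Suppose not. Lemma A.1 gives Laurent series $\xi(\rho),\eta(\rho)$ along which, for large $\rho$,

$$\rho\,|u_{j+1}|\le|u_j|\quad(j<r),\qquad\rho\,|p|<\sum_j|u_j||v_j|. \tag{13}$$

Let $J$ be the set of indices for which neither $u_j(\xi(\rho))$ nor $v_j(\eta(\rho))$ is the zero series. It is nonempty by (13). For $j\in J$, denote their leading terms by $a_j\rho^{\alpha_j}$ and $b_j\rho^{\beta_j}$, and put $m=\max_{j\in J}(\alpha_j+\beta_j)$. For every $t>0$,

$$\lim_{\rho\to\infty}\rho^{-m}p(\xi(t\rho),\eta(\rho))=\Phi(t):=\sum_{j\in J,\ \alpha_j+\beta_j=m}a_jb_j\,t^{\alpha_j}. \tag{14}$$

The first inequalities in (13) make the $\alpha_j$ distinct, so $\Phi$ is not identically zero. The last inequality gives $\Phi(1)=0$.

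Truncating the series $\xi$ and $\eta$ at a sufficiently negative power does not change (14), because $p$ is a polynomial. For the resulting Laurent polynomials, (14) says that the leading form of $p(\xi(\rho),\eta(\omega))$ is $\omega^m\Phi(\rho/\omega)$. This form is divisible by $\rho-\omega$, contrary to the hypothesis.

*Step 2.* Finitely many of the sets $X(\mathbf u,\epsilon_{\mathbf u})$ cover $\mathbb R^d$.

Otherwise their complements have the finite intersection property, and all belong to some ultrafilter $\mathcal F$ on $\mathbb R^d$. We show, by induction on the dimension, that every subspace of $\mathcal U$ has a basis with

$$\{\xi:|u_{j+1}(\xi)|\le\epsilon|u_j(\xi)|\}\in\mathcal F\qquad\text{for all }j\text{ and all }\epsilon>0. \tag{15}$$

Start from any basis of the subspace. After renumbering, $|u_1|=\max_j|u_j|$ on a member of $\mathcal F$. If $\{u_1=0\}\in\mathcal F$, then all the $u_j$ vanish on a member of $\mathcal F$, and (15) holds.

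Otherwise each ratio $u_j/u_1$ has a finite limit $c_j$ along $\mathcal F$. Every $u$ in the span of the polynomials $u_j-c_ju_1$, $j\ge2$, satisfies $u/u_1\to0$ along $\mathcal F$. Apply the induction hypothesis to this span, and place $u_1$ in front of the basis obtained. This proves (15).

For a basis $\mathbf u$ of $\mathcal U$ satisfying (15), the set $X(\mathbf u,\epsilon_{\mathbf u})$ belongs to $\mathcal F$. So does its complement, which is impossible.

The finite cover consists of closed sets, and (12) is the required inequality (2) on each of them. ■

**Remark A.1.** Together with Theorem 2.3, the proof shows that $p$ is nonresonant exactly when (12) holds for every basis. This is a first-order statement over the real numbers. By Tarski's theorem, the alternative in Theorem 2.3 can therefore be decided by a finite algorithm when the coefficients are algebraic.

## References

[1] M. Griebel, H. Harbrecht, Approximation of bi-variate functions: singular value decomposition versus sparse grids, IMA J. Numer. Anal. 34 (2014) 28–54.

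[2] M. Azaïez, F. Ben Belgacem, Karhunen–Loève's truncation error for bivariate functions, Comput. Methods Appl. Mech. Engrg. 290 (2015) 57–72.

[3] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017) 1227–1248.

[4] L. Grasedyck, Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure, Computing 72 (2004) 247–265.

[5] W. Dahmen, R. DeVore, L. Grasedyck, E. Süli, Tensor-sparsity of solutions to high-dimensional elliptic partial differential equations, Found. Comput. Math. 16 (2016) 813–874.

[6] L. Grubišić, D. Kressner, On the eigenvalue decay of solutions to operator Lyapunov equations, Systems Control Lett. 73 (2014) 42–47.

[7] M.R. Opmeer, Decay of Hankel singular values of analytic control systems, Systems Control Lett. 59 (2010) 635–638.

[8] M.R. Opmeer, Decay of singular values for infinite-dimensional systems with Gevrey regularity, Systems Control Lett. 137 (2020) 104644.

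[9] D. Kressner, A. Uschmajew, On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems, Linear Algebra Appl. 493 (2016) 556–572.

[10] P. Gelß, S. Matera, R. Schneider, A. Uschmajew, On low-rank tensor train approximability for linear nearest neighbor systems, arXiv:2607.06453, 2026.

[11] M. Ohlberger, S. Rave, Reduced basis methods: success, limitations and future challenges, in: Proceedings of Algoritmy, 2016, pp. 1–12.

[12] C. Greif, K. Urban, Decay of the Kolmogorov N-width for wave problems, Appl. Math. Lett. 96 (2019) 216–222.

[13] L. Hörmander, The Analysis of Linear Partial Differential Operators II, Springer, 1983.

[14] S. Gindikin, L.R. Volevich, The Method of Newton's Polyhedron in the Theory of Partial Differential Equations, Kluwer, 1992.

[15] W. Hackbusch, Hierarchical Matrices: Algorithms and Analysis, Springer, 2015.

[16] M.Sh. Birman, M.Z. Solomyak, Estimates of singular numbers of integral operators, Russian Math. Surveys 32 (1) (1977) 15–89.

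[17] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Math. 2 (1935) 463–470.

[18] R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris Sér. I 316 (1993) 573–577.
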